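\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[font=small,labelfont={sf,bf},margin=1cm]{caption}
\usepackage{hyperref}

\newtheorem{teor}{Theorem}[section]
\newtheorem{propos}[teor]{Proposition}
\newtheorem{defi}[teor]{Definition}
\newtheorem{lema}[teor]{Lemma}
\newtheorem{cor}[teor]{Corollary}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TPR}{\mathrm{TPR}}
\newcommand{\FPR}{\mathrm{FPR}}
\newcommand{\FNR}{\mathrm{FNR}}
\newcommand{\AOT}{\mathrm{AOT}}
\newcommand{\WAOT}{\mathrm{WAOT}}

\title{The doctrinal paradox:\\ ROC analysis with unequal competences\\
and any number of premises}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A committee of odd size has to decide whether a conjunction of premises is true.
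Alabert and Farr\'e proved that, in ROC space, the \emph{issue-by-issue} rule is
better than the \emph{path-by-path} rule, which is at least as good as the
\emph{case-by-case} rule. They assumed two premises, independent votes and one
common competence. Here the ranking is proved for any number of premises and for
competences in $(\frac12,1)$ that vary arbitrarily with the member and the premise.
The theorem also allows correlation between premises, a common cause acting on all
members, and competences that depend on the truth, as long as each vote is
conditionally informative, is not biased towards acceptance, and each premise
affects only the votes on itself. It comes with the largest possible ranges of
weights for false positives. In a natural family of rules joining the three, for
two premises, we determine exactly which rules can never beat issue-by-issue voting.
We also disprove, for all large committees, a monotonicity conjecture of Alabert
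and Farr\'e.
\end{abstract}

\noindent\textbf{Keywords}: Doctrinal paradox, judgement aggregation, ROC space,
heterogeneous committees.

\section{Introduction: The doctrinal paradox in unequal committees}

Since the \emph{Condorcet Jury Theorem}, the standard way to study the reliability
of a vote has been to assign to the voters a \emph{competence}, the probability of
being right. For a single yes-or-no question, much is known when competences differ
or votes are dependent; see Nitzan and Paroush \cite{NP}, Boland \cite{Boland}, and
Dietrich and Spiekermann \cite{DS}.

When the question is a conjunction $P\wedge Q$, majority voting is ambiguous.
Suppose that one judge accepts both premises, a second accepts only $P$, and a third
only $Q$. Each premise has a majority, so that the \emph{issue-by-issue} (IbyI, or
premise-based) rule accepts $P\wedge Q$. Two judges out of three reject the
conjunction, and so does the \emph{case-by-case} (CbyC, or conclusion-based) rule.
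This is the \emph{doctrinal paradox} of Kornhauser and Sager \cite{KS}.

Alabert and Farr\'e \cite{AF} proposed to choose between the rules by looking at
their false positive and false negative rates, and introduced a third rule, called
\emph{path-by-path} (PbyP). Their main theorem \cite[Theorem 5.2]{AF} says that IbyI
has the smallest sum of the two rates and CbyC the largest. It assumes that there
are two premises, that all votes are independent, and that all of them are correct
with the same probability $\theta>\frac12$. In \cite[Section 7]{AF} they list four
ways of relaxing the model: unequal competences, dependence between voters,
dependence between premises, and competences that depend on the truth. For these
they suggest numerical evaluation, and point out the difficulty of obtaining general
comparison theorems.

Our goal is to prove such a theorem. In its simplest case, it says the following.
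Let the committee have odd size, let the number of premises be arbitrary, and let
the votes be independent, each with its own competence, at least $\theta>\frac12$.
Give weight $w$ to false positives and $1-w$ to false negatives. Then
\begin{align*}
\text{IbyI is at least as good as PbyP}\quad&\text{if}\quad w\le\theta\ ,\\
\text{PbyP is at least as good as CbyC}\quad&\text{if}\quad
w\le\frac{\theta^3}{\theta^3+(1-\theta)^3}\ .
\end{align*}
Neither bound on $w$ can be raised. The full statement, Theorem \ref{main}, allows
the four relaxations simultaneously, under the conditions of Section \ref{model},
and compares IbyI with a whole class of rules.

The proof in \cite{AF} shows that each contingency table on which the rules disagree
is more likely when the conjunction is true than when it is false. With unequal
competences this is no longer so. In fact, let us join the three rules by giving a
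value $\lambda\in[-1,1]$ to a vote for a premise cast by someone who rejects the
conclusion; CbyC, PbyP and IbyI correspond to $\lambda=-1,0,1$. For $w\le\theta$, no
rule with $\lambda\le0$ can beat IbyI. On the other hand, for two premises,
\emph{every} rule with $\lambda>0$ that differs from IbyI does beat it in some
committee with two levels of competence (Theorem \ref{boundary}).

The closest later work is that of Alabert, Farr\'e and Montes \cite{AFM}, who find
the best of all admissible rules in the two-premise model with a common competence.
In that model IbyI is optimal for equal weights when $\theta\ge\frac23$.
Theorem \ref{boundary} shows that this optimality is lost with unequal competences,
however high they are, and Theorem \ref{main} gives comparisons that survive.
Bovens and Rabinowicz \cite{BR} and List \cite{List} studied the probability that
the two classical rules reach the right conclusion for identically distributed
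voters. Miyashita \cite{Miy} showed that conjunctions are the problems for which
IbyI accepts whenever CbyC does. This orders each of the two error rates, in
opposite directions, and leaves their balance open. De Clippel and Eliaz \cite{dCE}
proved an advantage of voting on premises for strategic voters with a common
interest. In the present paper, the votes do not depend on the rule.

The rules, the model and the performance criteria are set out in
Sections \ref{rules}, \ref{model} and \ref{roc}, whose elementary propositions are
proved in the Appendix. Section \ref{res} contains the theorems and their proofs.
The last of them returns to the model of \cite{AF}, and shows that the critical
weight separating IbyI from PbyP need not increase with the competence, contrary to
a conjecture made there. Section \ref{examples} gives two numerical examples, and
Section \ref{disc} some limitations and open questions.

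\section{Decision rules}\label{rules}

Throughout, there are $n=2m+1\ge3$ members and $k\ge2$ premises $P_1,\dots,P_k$.
A \emph{profile} is a matrix $v\in\{0,1\}^{n\times k}$, where $v_{ic}=1$ means that
member $i$ accepts $P_c$. A \emph{decision rule} maps profiles to $\{0,1\}$, the
value $1$ standing for the acceptance of $P_1\wedge\dots\wedge P_k$. Inequalities
between rules are understood pointwise.

Let $x$ be the number of members who accept all premises, and $N_c$ the number who
reject $P_c$. Put $N=(N_1,\dots,N_k)$ and $N^*=\max_cN_c$. For $k=2$, the
\emph{table} $(x,y,z,t)$ of a profile counts the members who vote $(1,1)$, $(1,0)$,
$(0,1)$ and $(0,0)$, respectively.

\begin{defi}
The IbyI, PbyP and CbyC rules are, in this order,
\[
R_1=1\iff N^*\le m\ ,\qquad R_2=1\iff x>N^*\ ,\qquad R_3=1\iff x>m\ .
\]
\end{defi}

For $k=2$ these are the rules of \cite{AF}. Both $R_2$ and $R_3$ ask for a majority
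on each premise and, on top of that, for a quorum of members who accept everything.
We shall treat such rules together.

\begin{defi}
Given $\varphi\colon\{0,\dots,m\}^k\to\mathbb{R}$, the \emph{quorum rule}
$R_\varphi$ takes the value $1$ if and only if $N^*\le m$ and $x>\varphi(N)$.
We call it
\begin{enumerate}
\item \emph{firm}, if for each $N$ either $\varphi(N)<0$ or $\varphi(N)\ge N^*$;
\item \emph{intermediate}, if $\varphi$ is non-decreasing in each variable and
$N^*\le\varphi(N)<m+1$ for all $N$.
\end{enumerate}
\end{defi}

Thus, whenever a firm rule imposes a quorum, the quorum exceeds the opposition to
each premise. Qualified majorities on the premises, or on the conclusion, are firm
rules. Intermediate rules are firm, and lie between $R_3$ and $R_2$.

\begin{defi}
For $\lambda\in[-1,1]$, the \emph{discounted rule} $L_\lambda$ takes the value $1$
if and only if
\begin{equation}\label{Llambda}
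x+\lambda\,(n-N_c-x)>N_c\qquad\text{for all }c\ .
\end{equation}
\end{defi}

Here $n-N_c-x$ counts the members who accept $P_c$ but reject another premise.
Clearly $L_1=R_1$, $L_0=R_2$ and $L_{-1}=R_3$.

\begin{propos}\label{prules}
The following statements hold.
\begin{enumerate}
\item $L_\lambda$ is non-decreasing in $\lambda$ and in each vote. In particular,
$R_3\le R_2\le R_1$.
\item For $\lambda\le0$, $L_\lambda$ is an intermediate quorum rule.
\item $R_2\ne R_1$ always, and $R_3\ne R_2$ if and only if $n\ge7$, or $n=5$ and
$k\ge3$.
\item Let $k=2$. If $m(1-\lambda)<1$, then $L_\lambda=R_1$. Otherwise, $L_\lambda=0$
and $R_1=1$ on the table $(1,m,m,0)$.
\end{enumerate}
\end{propos}

For $k=2$, the rules $L_\lambda$ depend only on the table, and are monotone and
symmetric in the premises. They are therefore \emph{admissible} in the sense of
\cite{AF}.

\section{Probabilistic model of an unequal committee}\label{model}

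A \emph{state of nature} is a vector $\sigma\in\{0,1\}^k$, with $\sigma_c=1$ when
$P_c$ is true. We denote by $f(\sigma)$ the number of false premises, and by
$\PP_\sigma$ the law of the profile in state $\sigma$. The conjunction is true only
in state $\one=(1,\dots,1)$. Fix $\frac12<\theta<1$, and put
\[
\gamma:=\frac{\theta}{1-\theta}\ ,\qquad
\hat\theta:=\frac{\gamma^3}{1+\gamma^3}=\frac{\theta^3}{\theta^3+(1-\theta)^3}
>\theta\ .
\]
In the conditions below, $i$ is any member, $c$ is any premise, and $\sigma,\sigma'$
are any two states that differ only in that $\sigma_c=1$ and $\sigma'_c=0$. We write
$v_{i,-c}$ for the votes of $i$ on the other premises.

\begin{enumerate}
\item[(H1)] \emph{Independence among members}: In each state, the rows of $v$ are
independent.
\item[(H2)] \emph{Separate evidence}: The vector $v_{i,-c}$ has the same law under
$\PP_\sigma$ and $\PP_{\sigma'}$.
\item[(H3)] \emph{Informative votes}: For each value $u$ of $v_{i,-c}$ with positive
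probability, the numbers
\[
p=\PP_\sigma\{v_{ic}=1\mid v_{i,-c}=u\}\ ,\qquad
q=\PP_{\sigma'}\{v_{ic}=1\mid v_{i,-c}=u\}
\]
satisfy $p\ge\gamma q$.
\item[(H4)] \emph{No bias towards acceptance}: The same numbers satisfy $q\le1-p$.
\end{enumerate}

The pair $(p,q)$ may depend on $i$, $c$, $\sigma$ and $u$. Condition (H4) says that
accepting a false premise is not more likely than rejecting a true one.

\begin{defi}
A \emph{$\theta$-committee} is a family $(\PP_\sigma)_\sigma$ that satisfies
(H1)--(H4), or a mixture $\PP_\sigma=\int\PP_\sigma^\xi\,\rho(d\xi)$ of such
families, where the probability $\rho$ does not depend on $\sigma$.
\end{defi}

The variable $\xi$ is a common cause, such as the difficulty of the case, and it
makes the members dependent. Conditioning on common causes is the approach of
\cite{DS} to jury theorems.

\begin{propos}\label{pmodel}
Each of the following is a $\theta$-committee.
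\begin{enumerate}
\item The votes are independent, and $v_{ic}$ is correct with probability
$\theta_{ic}\in[\theta,1]$.
\item The votes are independent, and $v_{ic}$ is correct with probability $a_{ic}$
if $P_c$ is true and $b_{ic}$ if it is false, where $\theta\le a_{ic}\le b_{ic}$.
\item The members are independent. For each of them, the set of premises judged
correctly has a law that does not depend on the state, and each judgement is correct
with probability at least $\theta$, conditionally on which of the others are correct.
\item The matrix $(\theta_{ic})$ is drawn from an arbitrary law on
$[\theta,1]^{n\times k}$, the same in all states, and the votes are then cast as in
item 1.
\end{enumerate}
\end{propos}

The model of \cite{AF} is item 1 with $k=2$ and all $\theta_{ic}=\theta$. We call it
the \emph{homogeneous model}.

\section{True and false rates}\label{roc}

We use the criteria of \cite{AF}, including their choice of the worst false state to
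measure false positives.

\begin{defi}
The true positive, false negative and false positive rates of a rule $R$ are
\[
\TPR(R):=\PP_\one\{R=1\}\ ,\quad \FNR(R):=1-\TPR(R)\ ,\quad
\FPR(R):=\max_{\sigma\ne\one}\PP_\sigma\{R=1\}\ .
\]
For $w\in(0,1)$, its \emph{weighted area of the triangle} is
\[
\WAOT_w(R):=\tfrac12-w\,\FPR(R)-(1-w)\,\FNR(R)\ ,
\]
and $\AOT(R):=\WAOT_{1/2}(R)=\frac12\big(\TPR(R)-\FPR(R)\big)$.
\end{defi}

The last number is the signed area of the triangle with vertices $(0,0)$, $(1,1)$
and $(\FPR,\TPR)$ in the \emph{Receiver Operating Characteristics} (ROC) space.
Larger values are better. Two nested rules can be compared through the event where
they disagree:

\begin{propos}\label{proc}
Let $R\le R'$ and $K>0$. Suppose that $\PP_\one\{R<R'\}\ge K\,\PP_\sigma\{R<R'\}$
for all $\sigma\neq\one$. Then
\[
\WAOT_w(R')-\WAOT_w(R)\ge\Big(1-w\,\frac{1+K}{K}\Big)\big(\TPR(R')-\TPR(R)\big)\ .
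\]
\end{propos}

\section{Main results}\label{res}

Theorem \ref{main} is the general comparison, and Corollary \ref{ranking} the
resulting ranking of the three rules. Theorems \ref{sharp} and \ref{boundary} show
that the weights, the bias condition and the range of $\lambda$ cannot be extended.
Theorem \ref{nonmono} concerns the homogeneous model.

\begin{teor}\label{main}
Consider a $\theta$-committee of odd size $n\ge3$, with $k\ge2$ premises. Let
$\sigma$ be any state and $w\in(0,1)$.
\begin{enumerate}
\item For every firm quorum rule $R$,
\begin{gather}
\PP_\one\{R<R_1\}\ge\gamma^{f(\sigma)}\,\PP_\sigma\{R<R_1\}\ ,\label{lr1}\\
\WAOT_w(R_1)-\WAOT_w(R)\ge\big(1-w/\theta\big)\big(\TPR(R_1)-\TPR(R)\big)\ .
\label{gap1}
\end{gather}
\item For every intermediate quorum rule $R$,
\begin{gather}
\PP_\one\{R_3<R\}\ge\gamma^{3f(\sigma)}\,\PP_\sigma\{R_3<R\}\ ,\label{lr2}\\
\WAOT_w(R)-\WAOT_w(R_3)\ge\big(1-w/\hat\theta\big)\big(\TPR(R)-\TPR(R_3)\big)\ .
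\label{gap2}
\end{gather}
\end{enumerate}
\end{teor}

\begin{cor}\label{ranking}
In every $\theta$-committee,
\[
\WAOT_w(R_2)\le\WAOT_w(R_1)\ \text{ if }w\le\theta\ ,\qquad
\WAOT_w(R_3)\le\WAOT_w(R_2)\ \text{ if }w\le\hat\theta\ .
\]
If all profiles have positive probability under $\PP_\one$, then
\[
\AOT(R_3)\le\AOT(R_2)<\AOT(R_1)\ ,
\]
with equality on the left only when $R_2=R_3$. This applies, in particular, to
independent votes with arbitrary competences $\theta_{ic}\in(\frac12,1)$.
\end{cor}

\begin{proof}
Take $R=R_2$ in (\ref{gap1}) and (\ref{gap2}). The differences of true positive
rates are non-negative. If all profiles are possible, they are positive unless the
two rules coincide. For the last claim, take $\theta=\min_{i,c}\theta_{ic}$.
\end{proof}

The powers of $\gamma$ in (\ref{lr1}) also give a result for the criterion used in
\cite{BR}.

\begin{cor}
Suppose that the $2^k$ states are equally likely and that $\theta^k\ge\frac12$. In
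every $\theta$-committee, $R_1$ is at least as likely to reach the right conclusion
as any firm quorum rule.
\end{cor}

\begin{proof}
Let $E=\{R<R_1\}$. By (\ref{lr1}), the difference between the two probabilities is
\[
2^{-k}\Big(\PP_\one(E)-\sum_{\sigma\ne\one}\PP_\sigma(E)\Big)
\ge2^{-k}\,\PP_\one(E)\big(2-(1+\gamma^{-1})^k\big)
=2^{-k}\,\PP_\one(E)\big(2-\theta^{-k}\big)\ge0\ .\qedhere
\]
\end{proof}

Theorem \ref{main} rests on three lemmas about the votes on a single premise. In all
of them, each member $i$ is given a pair $(p_i,q_i)$ in the triangle
\[
\Delta:=\{(p,q):\ q\ge0,\ p\ge\gamma q,\ p+q\le1\}\ .
\]
The members vote yes or no independently. Member $i$ votes yes with probability
$p_i$ under the law $\mu$, and with probability $q_i$ under the law $\nu$. For a set
$J$ of members, the \emph{margin} $M_J$ is the number of yes votes minus the number
of no votes in $J$, and $M$ is the margin of the whole committee. Finally, the
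committee is split into two fixed sets $S$ and $T$, and $z$ and $t$ are the numbers
of yes and no votes in $T$.

\begin{lema}\label{l1}
For every set $J$ and every integer $j\ge0$,
\[
\mu\{M_J=j\}\ge\gamma^j\,\nu\{M_J=j\}\ .
\]
\end{lema}

\begin{lema}\label{l2}
For all integers $j\ge1$ and $\zeta\le j$,
\[
\mu\{M=j,\ z\ge\zeta\}\ge\gamma^j\,\nu\{M=j,\ z\ge\zeta\}\ .
\]
\end{lema}

\begin{lema}\label{l3}
For all integers $0\le\tau<j<|T|$,
\[
\mu\{M_S=j,\ t\le\tau\}\ge\gamma^3\,\nu\{M_S=j,\ t\le\tau\}\ .
\]
\end{lema}

The first two proofs use a reduction to extreme points, of the kind that is
classical for sums of Bernoulli variables (see Hoeffding \cite{Hoef}). For any event
$E$ and constant $K$, the quantity $\mu(E)-K\nu(E)$ is an affine function of the
pair $(p_i,q_i)$ when the other pairs are fixed. To prove that it is non-negative,
we may therefore assume that every pair is one of the three vertices of $\Delta$.
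We name the members accordingly:
\[
\text{\emph{negative}: }(0,0)\ ,\qquad \text{\emph{infallible}: }(1,0)\ ,\qquad
\text{\emph{ordinary}: }(\theta,1-\theta)\ .
\]

\begin{proof}[Proof of Lemma \ref{l1}]
Let $J$ contain $g$ negative, $h$ infallible and $\ell$ ordinary members. Let $b(d)$
be the number of sequences in $\{-1,1\}^\ell$ with sum $d$, and
$C=(\theta(1-\theta))^{\ell/2}$. The ordinary members have margin $d$ with
probability $C\,b(d)\gamma^{d/2}$ under $\mu$, and $C\,b(d)\gamma^{-d/2}$ under
$\nu$. The others contribute $h-g$ under $\mu$, and $-h-g$ under $\nu$. Hence
\begin{align*}
\mu\{M_J=j\}&=C\,b(j+g-h)\,\gamma^{(j+g-h)/2}\ ,\\
\nu\{M_J=j\}&=C\,b(j+g+h)\,\gamma^{-(j+g+h)/2}\ .
\end{align*}
The integers $j+g-h$ and $j+g+h$ have the same parity, and $|j+g-h|\le j+g+h$.
Binomial coefficients are symmetric and unimodal, so $b(j+g-h)\ge b(j+g+h)$. The
quotient of the two powers of $\gamma$ is $\gamma^{j+g}\ge\gamma^j$.
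\end{proof}

\begin{proof}[Proof of Lemma \ref{l2}]
Assume again that every pair is a vertex. Let $T'$ be the set of ordinary members of
$T$, and $z'$ its number of yes votes. We have $z\ge z'$ always, and $z=z'$ almost
surely under $\nu$. It is therefore enough to prove the inequality for the event
$E'=\{M=j,\ z'\ge\zeta\}$. If $\zeta\le0$, this is Lemma \ref{l1}.

Let $\zeta\ge1$. Read the votes of $T'$ in a fixed order, and stop at the
$\zeta$-th yes. What has been read is a word $\omega$ of some length $\ell$, with
$\zeta\le\ell\le|T'|$, that ends in a yes and has margin $2\zeta-\ell$. Thus $E'$ is
the disjoint union, over all such words, of the events
\[
\{\text{the first $\ell$ members of $T'$ vote }\omega\}
\cap\{M_J=j-2\zeta+\ell\}\ ,
\]
where $J$ consists of the other $n-\ell$ members of the committee. The two events in
this intersection are independent under both laws. The first involves ordinary
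members only, so its probability under $\mu$ is exactly $\gamma^{2\zeta-\ell}$ times
its probability under $\nu$. For the second, observe that
\[
j-2\zeta+\ell\ \ge\ j-\zeta\ \ge\ 0\ .
\]
Lemma \ref{l1} applies, and gives a factor of at least $\gamma^{j-2\zeta+\ell}$. The
product of the two factors is $\gamma^j$, and it only remains to sum over $\omega$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l3}]
The events $\{M_S=j\}$ and $\{t\le\tau\}$ are independent, and Lemma \ref{l1} gives
a factor $\gamma^j$ for the first one. If $j\ge3$, it suffices to note that
$\mu\{t\le\tau\}\ge\nu\{t\le\tau\}$, because $p_i\ge q_i$ for all $i$. If $j\le2$,
then $\{t\le\tau\}$ is a disjoint union of events $\{M_T=d\}$ with
\[
d\ \ge\ |T|-2\tau\ \ge\ (j+1)-2(j-1)\ =\ 3-j\ >\ 0\ ,
\]
and Lemma \ref{l1} gives $\mu\{t\le\tau\}\ge\gamma^{3-j}\,\nu\{t\le\tau\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
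Write $R=R_\varphi$. In part 1, let $E=\{R<R_1\}$ and $K=\gamma$. In part 2, let
$E=\{R_3<R\}$ and $K=\gamma^3$. We shall prove that
\begin{equation}\label{step}
\PP_\sigma(E)\ge K\,\PP_{\sigma'}(E)
\end{equation}
whenever $\sigma'$ is obtained from a state $\sigma$ by making one true premise
$P_c$ false. Iterating (\ref{step}) from the state $\one$ gives (\ref{lr1}) and
(\ref{lr2}). Then (\ref{gap1}) and (\ref{gap2}) follow from Proposition \ref{proc},
since $K/(1+K)$ equals $\theta$ and $\hat\theta$, respectively.

Inequality (\ref{step}) is preserved by mixtures, so we may assume (H1)--(H4).
Condition on all the votes on premises other than $P_c$. By (H1) and (H2), these
votes have the same joint law in the two states. By (H1), (H3) and (H4), the
conditional laws of the votes on $P_c$ in states $\sigma$ and $\sigma'$ are laws
$\mu$ and $\nu$ as in the lemmas. We have to show that $\mu(E)\ge K\nu(E)$.

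The counts $N_{c'}$, $c'\ne c$, are now fixed. We may suppose that none exceeds $m$,
since otherwise $E$ is empty. Let $S$ be the set of members who accept all premises
other than $P_c$, and $T$ its complement. Then $x$ is the number of yes votes on
$P_c$ within $S$, and
\[
M=n-2N_c\ ,\qquad x=n-N_c-z\ ,\qquad M_S=2x-|S|\ ,\qquad N_c=|S|-x+t\ .
\]

\emph{Part 1.} We split $E$ according to the value $a\in\{0,\dots,m\}$ of $N_c$.
This value determines the whole vector $N$, and
\[
E\cap\{N_c=a\}=\{N_c=a,\ x\le\varphi(N)\}=\{M=j,\ z\ge\zeta\}\ ,
\]
where $j=n-2a\ge1$ and $\zeta=n-a-\lfloor\varphi(N)\rfloor$. If $\varphi(N)<0$, the
event is empty. Otherwise, firmness gives $\lfloor\varphi(N)\rfloor\ge N^*\ge a$,
that is, $\zeta\le j$. Lemma \ref{l2} then provides a factor $\gamma^j\ge\gamma$.
Summing over $a$, we get $\mu(E)\ge\gamma\,\nu(E)$.

\emph{Part 2.} We split $E$ according to the value $b\in\{0,\dots,m\}$ of $x$, and
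put $j=2b-|S|$. When $x=b$, the count $N_c$ is an increasing function of $t$. Since
$\varphi$ is non-decreasing, the conditions $N_c\le m$ and $\varphi(N)<b$ remain
true when $t$ decreases. Hence, if $E\cap\{x=b\}$ is not empty,
\[
E\cap\{x=b\}=\{M_S=j,\ t\le\tau\}\quad\text{for some }\tau\in\{0,\dots,|T|\}\ .
\]
At $t=\tau$ we have $b>\varphi(N)\ge N_c=|S|-b+\tau$. Moreover,
$|T|=n-2b+j\ge j+1$. Therefore
\begin{equation}\label{range}
0\le\tau<j<|T|\ .
\end{equation}
Applying Lemma \ref{l3} and summing over $b$, we get $\mu(E)\ge\gamma^3\nu(E)$.
\end{proof}

The next theorem shows that the bounds on $w$ in Corollary \ref{ranking} are exact,
and that an arbitrarily small violation of (H4) can reverse the ranking.

\begin{teor}\label{sharp}
Fix $k\ge2$, $\frac12<\theta<1$ and $w\in(0,1)$.
\begin{enumerate}
\item If $w>\theta$, then for every odd $n\ge3$ there is a $\theta$-committee with
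$\WAOT_w(R_1)<\WAOT_w(R_2)=\WAOT_w(R_3)$.
\item If $w>\hat\theta$, then for every odd $n\ge7$ there is a $\theta$-committee
with $\WAOT_w(R_2)<\WAOT_w(R_3)$.
\item Let $p,q\in(0,1)$ satisfy $p\ge\gamma q$ and $p+q>1$. For all large odd $n$
there is a committee that satisfies (H1)--(H3), in which $(p,q)$ is the only pair
violating (H4), and such that $\WAOT_w(R_1)<\WAOT_w(R_2)=\WAOT_w(R_3)$.
\end{enumerate}
\end{teor}

\begin{proof}
Take $r=1$ in parts 1 and 3, and $r=2$ in part 2. In parts 1 and 2, put
$(p,q)=(\theta,1-\theta)$. Let all votes be independent. Members $1,\dots,r$ have
competence $\theta$ on $P_1$, and all other votes on $P_1,\dots,P_{k-1}$ are always
correct. Everybody accepts $P_k$ with probability $p$ if it is true, and $q$ if it
is false.

A false premise among $P_1,\dots,P_{k-1}$ is rejected by at least $n-r>m$ members.
For the three rules, the false positive rate is thus attained in state
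$(1,\dots,1,0)$. In this state and in state $\one$, the set $T$ of the previous
proof, for $c=k$, is contained in $\{1,\dots,r\}$. Note also that, of two nested
rules, the larger is strictly worse when the gain in $\TPR$ is less than $w/(1-w)$
times the increase in $\FPR$.

Let $r=1$. By (\ref{range}), $R_3<R_2$ requires $|T|\ge2$, so that $R_2$ and $R_3$
have the same rates. They differ from $R_1$ exactly when member 1 rejects $P_1$ and
accepts $P_k$, and the others split evenly on $P_k$. Hence
\[
\frac{\TPR(R_1)-\TPR(R_2)}{\FPR(R_1)-\FPR(R_2)}
=\frac pq\,\Big(\frac{p(1-p)}{q(1-q)}\Big)^m\ .
\]
In part 1, this equals $\gamma<w/(1-w)$. In part 3, it tends to $0$ as $m\to\infty$,
because $p(1-p)-q(1-q)=(p-q)(1-p-q)<0$.

Let $r=2$. By (\ref{range}), $R_3<R_2$ requires $|T|=2$, $M_S=1$ and $t=0$. In that
case $x=m$, $N_1=2$ and $N_k=m-1$, so that $R_3<R_2$ does hold, as $m\ge3$. All
these profiles have margin $3$ on $P_k$. The corresponding quotient for $R_2$ and
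$R_3$ is therefore $\gamma^3<w/(1-w)$.
\end{proof}

We now turn to the class of rules. Among the discounted rules, the guarantee of
Theorem \ref{main} stops exactly at PbyP.

\begin{teor}\label{boundary}
Let $k=2$, $n\ge3$ odd, $\frac12<\theta<1$, $0<w\le\theta$ and $\lambda\in[-1,1]$.
The inequality $\WAOT_w(L_\lambda)\le\WAOT_w(R_1)$ holds in every $\theta$-committee
if and only if $\lambda\le0$ or $L_\lambda=R_1$.

In the remaining cases it fails, for all small $\varepsilon>0$, when the votes are
independent, $m$ members have competence $\theta$ on both premises, and $m+1$ members
have competence $1-\varepsilon$ on both premises.
\end{teor}

\begin{proof}
Sufficiency follows from (\ref{gap1}) and Proposition \ref{prules}. Suppose that
$\lambda>0$ and $L_\lambda\ne R_1$. Consider the committee in the statement, call
\emph{experts} its members of competence $1-\varepsilon$, and put
$E=\{L_\lambda<R_1\}$.

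We claim that $x\le m-1$ on $E$. If $x>m$, then $L_\lambda\ge R_3=1$. If $x=m$ and
$R_1=1$, then $n-N_c-x\ge1$ for both premises, and the left-hand side of
(\ref{Llambda}) is at least $m+\lambda>N_c$. This proves the claim. In state $\one$,
the event $E$ therefore requires that two experts make a mistake, and
\[
\TPR(R_1)-\TPR(L_\lambda)=\PP_\one(E)\le\binom{m+1}{2}(2\varepsilon)^2\ .
\]

Both rules are monotone in the votes, and the rules and the committee are symmetric
in the premises. Both false positive rates are thus attained in state $(1,0)$. In
this state, suppose that the $m$ non-experts are wrong on both premises, and that
the only mistake of the experts is that the first of them accepts $P_2$. The table
is then $(1,m,m,0)$, which lies in $E$ by Proposition \ref{prules}. Hence
\[
\FPR(R_1)-\FPR(L_\lambda)=\PP_{(1,0)}(E)
\ge(1-\theta)^{2m}\,\varepsilon\,(1-\varepsilon)^{2m+1}\ .
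\]
The first difference is $O(\varepsilon^2)$ and the second is at least of order
$\varepsilon$, so that $\WAOT_w(R_1)<\WAOT_w(L_\lambda)$ for small $\varepsilon$.
\end{proof}

Finally, consider the homogeneous model, and put
\[
A_n(\theta):=\TPR(R_1)-\TPR(R_2)\ ,\qquad B_n(\theta):=\FPR(R_1)-\FPR(R_2)\ .
\]
Rule $R_1$ is strictly better than $R_2$ when $w$ is below the critical weight
$D(\theta)=A_n/(A_n+B_n)$, and strictly worse when $w$ is above it. It is
conjectured in \cite[Section 7]{AF} that $D$ is increasing, so that for a given $w$
the preference would switch only once as the competence grows. This is false for
large committees.

\begin{teor}\label{nonmono}
In the homogeneous model, for $\frac{\sqrt5-1}{2}<\theta<1$ and odd $n\to\infty$,
\begin{equation}\label{rate}
\Big(\frac{A_n(\theta)}{B_n(\theta)}\Big)^{1/n}\longrightarrow
G(\theta):=\sqrt\theta+\tfrac12\sqrt{\theta(1-\theta)}\ .
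\end{equation}
For all large odd $n$, we have $D(0.8)>D(0.99)$, and there is a weight $w$ for which
the preference between $R_1$ and $R_2$ switches at least three times as $\theta$
runs over $(\frac12,1)$.
\end{teor}

\begin{proof}
We use Chernoff's theorem \cite{Chernoff} in the following form: if $W_1,W_2,\dots$
are independent copies of a variable $W$ with finitely many values, positive mean
and $\PP\{W<0\}>0$, then
$\PP\{W_1+\dots+W_n\le0\}^{1/n}\to\min_{s\ge0}\mathbb{E}\,e^{-sW}$. In particular,
the probability $e_n$ that the majority is wrong on a given premise satisfies
$e_n^{1/n}\to\beta:=2\sqrt{\theta(1-\theta)}$.

As in the previous proof, $B_n=\PP_{(1,0)}\{R_2<R_1\}$, whence $B_n\le e_n$. Suppose
that member 1 votes $(0,1)$, that the others split evenly on $P_2$, and that at
least $m+1$ of them accept $P_1$. Then $N_1\le m$ and $x\le m=N_2$, so that
$R_2<R_1$. By the law of large numbers,
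\[
B_n\ge(1-o(1))\,(1-\theta)^2\binom{2m}{m}\big(\theta(1-\theta)\big)^m\ .
\]
The two bounds give $B_n^{1/n}\to\beta$.

Next, $A_n=\PP_\one\{R_2=0\}-\PP_\one\{R_1=0\}$. The second term is at most $2e_n$.
The first lies between $\PP_\one\{x-N_1\le0\}$ and twice that number. Now $x-N_1$ is
a sum of $n$ independent variables that take the values $1,0,-1$ with probabilities
$\theta^2$, $\theta(1-\theta)$, $1-\theta$. Their mean is positive, because
$\theta^2>1-\theta$ in our range. Therefore
\[
\PP_\one\{R_2=0\}^{1/n}\longrightarrow\theta(1-\theta)+2\theta\sqrt{1-\theta}
=\beta\,G(\theta)\ .
\]
With $s=\sqrt{1-\theta}<\theta$, we have
\[
G(\theta)^2=(1-s^2)(1+s/2)^2\ge(1-s^2)(1+s)=1+s(\theta-s)>1\ .
\]
The second term of $A_n$ is thus negligible, $A_n^{1/n}\to\beta\,G(\theta)$, and
(\ref{rate}) follows.

Since $G(0.8)>1.09$ and $G(0.99)<1.05$, the weight defined by $w/(1-w)=1.07^n$
satisfies $D(0.99)<w<D(0.8)$ and $w>0.99$ for large $n$. Fix such an $n$. Rule $R_2$
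is better for $\theta$ close to $\frac12$, because $A_n/B_n\to1$ as
$\theta\searrow\frac12$. Rule $R_1$ is better at $\theta=0.8$, and $R_2$ is better
at $\theta=0.99$. By (\ref{gap1}), $R_1$ is better again for $\theta>w$.
\end{proof}

\section{Examples}\label{examples}

Take three independent members with competences $0.6$, $0.7$ and $0.9$, who judge
the premises independently. Here $R_2=R_3$. Three independent events of
probabilities $a,b,c$ produce a majority with probability $ab+ac+bc-2abc$, and this
gives Table \ref{tab}. With $\theta=0.6$ and $w=\frac12$, inequality (\ref{gap1})
guarantees a gain in $\AOT$ of one sixth of the gain in $\TPR$. This is $0.0194$ for
two premises and $0.0344$ for three; the actual gains are $0.0299$ and $0.0662$.

\begin{table}[ht]\centering
\begin{tabular}{ccccc}
$k$ & rule & TPR & FPR & AOT\\ \hline
2 & $R_1$ & 0.6956 & 0.1384 & 0.2786\\
2 & $R_2=R_3$ & 0.5791 & 0.0818 & 0.2487\\ \hline
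3 & $R_1$ & 0.5801 & 0.1155 & 0.2323\\
3 & $R_2=R_3$ & 0.3736 & 0.0413 & 0.1661\\ \hline
\end{tabular}
\caption{Rates and areas for a committee with competences $0.6$, $0.7$ and $0.9$.}
\label{tab}
\end{table}

The smallest instance of Theorem \ref{boundary} is $n=5$, where $L_{1/2}$ differs
from $R_1$ only in rejecting the table $(1,2,2,0)$. Let three members have odds $a$
of being right on each premise, and the other two have odds $b$. Adding up the
thirty profiles with this table, we find
\[
\frac{\PP_{(1,0)}\{(1,2,2,0)\}}{\PP_{\one}\{(1,2,2,0)\}}
=\frac{a^4+2a^3b+4a^2b^2+2ab^3+b^4}{6a^3b^2+4a^2b^3}\ .
\]
For competences $0.99$ and $0.75$, that is, $a=99$ and $b=3$, the quotient is about
$1.91$. The table points to a false conclusion although both premises have a
majority, and $\AOT(L_{1/2})>\AOT(R_1)$. Nevertheless, $R_1$ beats $R_2$, which
rejects this table too.

If all five members had competence $0.75$, or all had competence $0.99$, no
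admissible rule would beat $R_1$. Indeed, by the likelihood ratio computation of
\cite{AFM}, accepting a table with margins $j_1,j_2$ and its transpose changes the
$\AOT$ by a positive multiple of $2-\gamma^{-j_1}-\gamma^{-j_2}$. For $\gamma\ge2$,
this number is positive when both margins are positive, and negative otherwise.

\section{Discussion}\label{disc}

To apply Corollary \ref{ranking} one does not need to know the competences, or who
the best members are. In the models of Proposition \ref{pmodel}, IbyI is the best of
the three rules as soon as no competence is below the weight of false positives.
This suits bodies whose members must have equal votes. When competences are known
and votes may be weighted, as in \cite{NP}, other rules become available.

The four extensions proposed in \cite{AF} are covered to different degrees:
\begin{itemize}
\item \emph{Unequal competences} are covered whenever they exceed $\frac12$.
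\item \emph{Competences that depend on the truth} are covered for informative
members who do not lean towards acceptance. By Theorem \ref{sharp}, a bias in that
direction can reverse the result.
\item \emph{Dependence between premises} is covered under (H2)--(H4), which refer to
conditional competences and not to marginal ones.
\item \emph{Dependence between members} is covered when it comes from a common
cause, given which (H1)--(H4) hold. We make no claim about direct influence, such as
following a leader \cite{Boland}.
\end{itemize}

Some questions remain open. Theorem \ref{boundary} identifies the discounted rules
that never beat IbyI for two premises, but we have no such description for all
admissible rules. Theorem \ref{nonmono} does not give the smallest committee for
which $D$ fails to increase, and it says nothing about the analogous critical weight
between PbyP and CbyC.

\section*{Appendix}

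\paragraph{Proof of Proposition \ref{prules}}
1. Monotonicity in $\lambda$ holds because $n-N_c-x\ge0$. Condition (\ref{Llambda})
says that a sum of individual scores is positive. A member scores $-1$ by rejecting
$P_c$, $\lambda$ by accepting $P_c$ but not all premises, and $1$ by accepting all
of them. These scores are non-decreasing in each vote.

2. Since $L_\lambda\le R_1$, for $\lambda<1$ we can write $L_\lambda=R_\varphi$ with
\[
\varphi(N)=\frac{1+\lambda}{1-\lambda}\,N^*+\frac{-2\lambda}{1-\lambda}\cdot\frac n2\ .
\]
For $\lambda\le0$ this is a convex combination of $N^*$ and $n/2$, and
$N^*\le m<n/2<m+1$.

3. Let one member accept everything, $m$ members reject only $P_1$, and $m$ members
reject only $P_2$. Then $R_1=1$ and $R_2=0$. Next, $R_3<R_2$ means $N^*<x\le m$,
which implies $m+1\le n-x\le kN^*\le k(m-1)$. Conversely, suppose that
$m+1\le k(m-1)$. Let $m$ members accept everything, and let the others reject one
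premise each, no premise being rejected more than $m-1$ times. Then $R_3<R_2$.
Finally, $m+1\le k(m-1)$ holds exactly when $m\ge3$, or $m=2$ and $k\ge3$.

4. Condition (\ref{Llambda}) is equivalent to $n-2N_c>(1-\lambda)(n-N_c-x)$. If
$k=2$ and $R_1=1$, then $n-2N_c\ge1$. Also $n-N_c-x\le m$, since the members counted
here reject the other premise. Both bounds are attained on the table $(1,m,m,0)$.
\qed

\paragraph{Proof of Proposition \ref{pmodel}}
In item 2, (H1) and (H2) are clear, and $(p,q)=(a_{ic},1-b_{ic})$. Thus $q\le1-p$
and $p\ge\theta=\gamma(1-\theta)\ge\gamma q$. Item 1 is the case $a_{ic}=b_{ic}$,
and item 4 is a mixture of instances of item 1. In item 3, once the truth values of
the premises other than $P_c$ are fixed, knowing $v_{i,-c}$ is the same as knowing
which of those votes are correct. This gives (H2), and also $q=1-p$ with
$p\ge\theta$. \qed

\paragraph{Proof of Proposition \ref{proc}}
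Put $\delta=\TPR(R')-\TPR(R)=\PP_\one\{R<R'\}$, and let $\sigma\ne\one$ attain the
maximum that defines $\FPR(R')$. Then
\[
\FPR(R')-\FPR(R)\le\PP_\sigma\{R'=1\}-\PP_\sigma\{R=1\}=\PP_\sigma\{R<R'\}
\le\delta/K\ .
\]
The difference of the weighted areas is therefore at least $(1-w)\delta-w\delta/K$.
\qed

\begin{thebibliography}{99}

\bibitem{AF}
Aureli Alabert and Merc\`e Farr\'e.
\newblock The doctrinal paradox: ROC analysis in a probabilistic framework.
\newblock arXiv:1811.04881, 2018. Theorem and section numbers refer to this version.
\newblock Published as: The doctrinal paradox: comparison of decision rules in a
probabilistic framework. {\em Social Choice and Welfare}, 2022,
doi:10.1007/s00355-021-01372-5.

\bibitem{AFM}
Aureli Alabert, Merc\`e Farr\'e, and Rub\'en Montes.
\newblock Optimal decision rules for the discursive dilemma.
\newblock {\em Group Decision and Negotiation}, 32(4):889--923, 2023.

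\bibitem{Boland}
Philip~J. Boland.
\newblock Majority systems and the Condorcet jury theorem.
\newblock {\em The Statistician}, 38(3):181--189, 1989.

\bibitem{BR}
Luc Bovens and Wlodek Rabinowicz.
\newblock Democratic answers to complex questions -- an epistemic perspective.
\newblock {\em Synthese}, 150(1):131--153, 2006.

\bibitem{Chernoff}
Herman Chernoff.
\newblock A measure of asymptotic efficiency for tests of a hypothesis based on the
sum of observations.
\newblock {\em Annals of Mathematical Statistics}, 23(4):493--507, 1952.

\bibitem{dCE}
Geoffroy de~Clippel and Kfir Eliaz.
\newblock Premise-based versus outcome-based information aggregation.
\newblock {\em Games and Economic Behavior}, 89:34--42, 2015.

\bibitem{DS}
Franz Dietrich and Kai Spiekermann.
\newblock Epistemic democracy with defensible premises.
\newblock {\em Economics and Philosophy}, 29(1):87--120, 2013.

\bibitem{Hoef}
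Wassily Hoeffding.
\newblock On the distribution of the number of successes in independent trials.
\newblock {\em Annals of Mathematical Statistics}, 27(3):713--721, 1956.

\bibitem{KS}
Lewis~A. Kornhauser and Lawrence~G. Sager.
\newblock The one and the many: Adjudication in collegial courts.
\newblock {\em California Law Review}, 81(1), 1993.

\bibitem{List}
Christian List.
\newblock The probability of inconsistencies in complex collective decisions.
\newblock {\em Social Choice and Welfare}, 24(1):3--32, 2005.

\bibitem{Miy}
Masaki Miyashita.
\newblock Premise-based vs conclusion-based collective choice.
\newblock {\em Social Choice and Welfare}, 57(2):361--385, 2021.

\bibitem{NP}
Shmuel Nitzan and Jacob Paroush.
\newblock Optimal decision rules in uncertain dichotomous choice situations.
\newblock {\em International Economic Review}, 23(2):289--297, 1982.

\end{thebibliography}

\end{document}
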